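\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\normD}[1]{\lVert #1 \rVert_{\mathcal{D}}}
\newcommand{\ip}[2]{\langle #1, \, #2 \rangle}
\newcommand{\ipD}[2]{\langle #1, \, #2 \rangle_{\mathcal{D}}}
\newcommand{\OP}{\mathcal{O}_{P}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}
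\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\The}{\boldsymbol{\Theta}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\mPhi}{\boldsymbol{\Phi}}
\newcommand{\mPsi}{\boldsymbol{\Psi}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\bPhi}{\overline{\boldsymbol{\Phi}}}
\newcommand{\bPsi}{\overline{\boldsymbol{\Psi}}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
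\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\bet}{\boldsymbol{\beta}}
\newcommand{\Part}[1]{\vspace{0.7em}\noindent\textit{#1}}

\title{\Large\bfseries Interactive Fixed Effects in Unbalanced Panels:\\ A Short Proof of a Corrected Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short, self-contained derivation of the asymptotic distribution of the least squares interactive fixed effects estimator in unbalanced panels. The setting has proportionally growing panel dimensions, a known number of strong and bounded factors, independent units, predetermined regressors, and exogenous attrition. The proof needs neither eigenvalue perturbation theory nor the inverse Hessian of the incidental parameters. The result is a corrected form of the main theorem of Czarnowske and Stammann (2026a). We confirm their variance and their feedback bias. Their two heteroskedasticity biases are right when the observation probability is constant, but wrong in general. We add a rank condition for each unit under random attrition and an identification condition under deterministic attrition. Counterexamples show that neither can be dropped.
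\end{abstract}

\section{Introduction}

Interactive fixed effects (IFE) allow common shocks to affect each unit of a panel differently, and the least squares estimator of Bai (2009) is a standard way to control for them. Its limiting distribution is generally not centered at zero, so inference requires an exact expression for the bias. The known derivations are long. Bai (2009) expands the eigenvector equation of the estimated factors. Moon and Weidner (2015, 2017) expand the profile objective function using perturbation theory for eigenvalues. Chen, Fern\'andez-Val, and Weidner (2021) build on the higher-order expansion of Fern\'andez-Val and Weidner (2016), which involves the inverse Hessian of all incidental parameters.

When observations are missing, the estimated factors are no longer eigenvectors of a data matrix, and the first two routes lose their starting point. Czarnowske and Stammann (2026a), henceforth CS, state the asymptotic distribution for this case in their equation (4). They obtain it by substituting weighted projections and an approximate pseudo-inverse into the balanced-panel expansion of Moon and Weidner.

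This article does three things. First, we derive the distribution directly. The first-order conditions give an exact equation for the slope estimator. The estimation errors of the factors and loadings enter it through a cubic polynomial, and it suffices to know them to first order in Frobenius norm. One comparison of sums of squares supplies this approximation. The argument covers the global minimizer, with no bounds on the estimated factors and loadings. Second, we correct the result. The variance and the feedback bias of CS are right, but their two heteroskedasticity biases must be replaced when observation probabilities vary. In particular, attrition does not generate these biases when the errors are homoskedastic. Third, we show that the attrition assumptions of CS are too weak for any $\sqrt{NT}$ limit theorem. We therefore add a rank condition for each unit in the random case, and we assume identification from the observed cells in the deterministic case. The statement of CS is thus false as printed, and what we prove is a repaired version of it.

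The closest other work is Su, Wang, and Wang (2025). They develop inference for an alternating procedure started at a consistent estimator, and they cover some missing data mechanisms that we do not, such as selection on regressors. As CS report, their proof extends the expansion of Fern\'andez-Val and Weidner (2016). We have not compared their bias expressions with ours and claim no priority for the formulas.

Several of our ingredients are borrowed. Residualizing the regressors in the score is a standard device, used by Fern\'andez-Val and Weidner (2016). Czarnowske and Stammann (2026b, Section 3.2) write down the additive-effects analogue of our exact equation. Consistency proofs that compare sums of squares appear in Bai (2009) and Moon and Weidner (2017). Controlling a sampling pattern through a spectral norm is common in matrix completion (e.g., Bhojanapalli and Jain 2014). The reweighting lemma that lets us dispense with parameter bounds is due to Cohen et al.\ (2015).

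Section \ref{sec:model} states the theorem, Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

Vectors and matrices are set in boldface. We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm, $\norm{\cdot}_{2}$ for the spectral norm, and $\odot$ for the entrywise product. For a symmetric matrix, $\mA \geq a$ means that all eigenvalues are at least $a$. The constants $c, C \in (0, \infty)$ do not depend on $i, t, N, T$ and may change from line to line. We abbreviate ``with probability approaching one'' by wpa1.

\section{Model, Estimator, and Asymptotic Distribution}
\label{sec:model}

For $i = 1, \ldots, N$ and $t = 1, \ldots, T$, let
\begin{equation*}
y_{it} = \vx_{it}' \bet + \lam_{i}' \vf_{t} + e_{it} \, ,
\end{equation*}
with $\vx_{it} \in \mathbb{R}^{K}$ and $\lam_{i}, \vf_{t} \in \mathbb{R}^{R}$. The indicator $\delta_{it}$ equals one if $(y_{it}, \vx_{it})$ is observed, and $\mathcal{D}$ is the set of observed cells. Let $\mathbb{B} \subseteq \mathbb{R}^{K}$ be closed with $\bet$ in its interior; $\mathbb{B} = \mathbb{R}^{K}$ is allowed. The IFE estimator $\hat{\bet}$ is any global minimizer over $\mathbb{B}$ of
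\begin{equation*}
Q(\tilde{\bet}) \coloneqq \inf_{\rank(\mM) \leq R} \frac{1}{NT} \sum_{i, t} \delta_{it} \big(y_{it} - \vx_{it}' \tilde{\bet} - m_{it}\big)^{2} \, .
\end{equation*}

Like CS, we condition on a sigma-algebra $\mathcal{C}$ that contains the factors and loadings. We suppress it and treat $\Lam = (\lam_{1}, \ldots, \lam_{N})'$, $\mF = (\vf_{1}, \ldots, \vf_{T})'$, and $\The \coloneqq \Lam \mF'$ as nonrandom.\footnote{The unconditional version, with probability limits and bounds in probability, follows. For each $\varepsilon > 0$ there are events in $\mathcal{C}$, eventually of probability at least $1 - \varepsilon$, on which the bounds and limits hold uniformly. Theorem \ref{thm:main} applies along every sequence of conditional laws selected from these events. The convergence is therefore uniform on them and can be integrated.} Put $p_{it} \coloneqq \EX[\delta_{it}]$ and $\sigma_{it}^{2} \coloneqq \EX[e_{it}^{2}]$. The $N \times T$ matrices $\mX_{k}, \mE, \Del, \mP$ have entries $x_{it, k}, e_{it}, \delta_{it}, p_{it}$, and $\vb \cdot \mX \coloneqq \sum_{k} b_{k} \mX_{k}$. Let $\ipD{\mG}{\mH} \coloneqq \sum_{i, t} \delta_{it} g_{it} h_{it}$, with seminorm $\normD{\cdot}$. Define
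\begin{equation*}
\mPhi_{i} \coloneqq \sum_{t} \delta_{it} \vf_{t} \vf_{t}' \, , \quad \mPsi_{t} \coloneqq \sum_{i} \delta_{it} \lam_{i} \lam_{i}' \, , \quad \bPhi_{i} \coloneqq \EX[\mPhi_{i}] \, , \quad \bPsi_{t} \coloneqq \EX[\mPsi_{t}] \, .
\end{equation*}
A pair $(\vb, \mM)$ is \emph{admissible} if $\bet + \vb \in \mathbb{B}$ and $\rank(\mM) \leq R$.

\begin{assumption}[Complete Panel]
\label{ass:panel}
i) $N / T \to \kappa^{2}$ with $0 < \kappa < \infty$, and $R \geq 1$ is fixed and known.
ii) $\norm{\lam_{i}} + \norm{\vf_{t}} \leq C$, $\Lam' \Lam \geq cN$, and $\mF' \mF \geq cT$.
iii) The sequences $(\vx_{it}, e_{it})_{t \leq T}$ are independent across $i$, and $e_{it}$ has mean zero given $(\vx_{is})_{s \leq t}$ and $(e_{is})_{s < t}$.
iv) $\EX[e_{it}^{8} + \norm{\vx_{it}}^{8}] \leq C$, and $\sum_{i, t, s} \lvert \Cov(x_{it, k}, x_{is, k}) \rvert \leq CN^{2}$ for each $k$.
v) Wpa1, $\norm{\vb \cdot \mX + \mM - \The} \geq cN \norm{\vb}$ for all admissible $(\vb, \mM)$.
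\end{assumption}

\begin{assumption}[Stochastic Attrition]
\label{ass:stochastic}
i) The rows of $\Del$ are independent, and $\Del$ is independent of the regressors and errors.
ii) $\sum_{s} \lvert \Cov(\delta_{it}, \delta_{is}) \rvert \leq C$.
iii) $p_{it} \geq c$.
iv) Wpa1, $\mPhi_{i} \geq cT$ for all $i$.
\end{assumption}

We say that the \emph{observed cells identify the model} if, for some $\epsilon_{N} \to 0$, the following hold wpa1 for all admissible $(\vb, \mM)$:
\begin{itemize}
\item[(I1)] $\norm{\vb} \leq C \normD{\vb \cdot \mX + \mM - \The} / N + \epsilon_{N}$.
\item[(I2)] If $\normD{\mM - \The} \leq cN$, then $\mM = (\Lam + \mU)(\mF + \mV)'$ for some $\mU$ and $\mV$ with $\norm{\mU} + \norm{\mV} \leq C \normD{\mM - \The} / \sqrt{N}$.
\end{itemize}

\begin{assumption}[Deterministic Attrition]
\label{ass:deterministic}
$\Del$ is nonrandom, so that $p_{it} = \delta_{it}$, and the observed cells identify the model.
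\end{assumption}

Under stochastic attrition, identification is a consequence of the assumptions. The same argument gives primitive conditions for Assumption \ref{ass:deterministic}.

\begin{proposition}[Identification]
\label{prop:id}
Let Assumptions \ref{ass:panel} and \ref{ass:stochastic} i)--ii) hold; the latter are automatic if $\Del$ is nonrandom. Suppose that, wpa1, $\mPhi_{i} \geq cT$ and $\mPsi_{t} \geq cN$ for all $i, t$. Suppose also that the sub-panel formed by some nonrandom set of units satisfies the bounds in Assumption \ref{ass:panel} ii) and v), and has $p_{it} \geq c$ in all but $o(N^{2})$ of its cells. Then the observed cells identify the model. In particular, they do so under Assumptions \ref{ass:panel} and \ref{ass:stochastic}.
\end{proposition}

\begin{remark}[Relation to the Assumptions of CS]~
\begin{itemize}
\item Assumption \ref{ass:panel} collects the conditions of Moon and Weidner (2017) that we need. CS also use bounded factors and loadings (their Assumption 3 i)). Part v) is the non-collinearity condition. It holds for high-rank regressors with any $\mathbb{B}$, and for a mix of high-rank and low-rank regressors with compact $\mathbb{B}$.\footnote{Suppose $K_{1}$ regressors have rank one, and split $\vb = (\vb_{1}, \vb_{2})$ and $\vb \cdot \mX = \mL + \mH$ accordingly. The usual conditions say that $\mH$ is at distance at least $cN \norm{\vb_{2}}$ from all matrices of rank at most $2R + K_{1}$, that $\norm{\mL} \geq cN \norm{\vb_{1}}$, and that the joint column and row spaces of the rank-one regressors make angles bounded away from zero with the spans of $\Lam$ and $\mF$. Put $d = \norm{\vb \cdot \mX + \mM - \The} / N$. The first condition gives $\norm{\vb_{2}} \leq Cd$, so the $(R + 1)$-th singular value of $\The - \mL$ is at most $CNd$ wpa1. By the angle condition it is at least $c \min\{N, \norm{\mL}\}$. Hence $\min\{1, \norm{\vb_{1}}\} \leq Cd$, which gives v) if $K_{1} = 0$ or $\mathbb{B}$ is bounded.}
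\item Assumption \ref{ass:stochastic} i)--iii) is Assumption 1 of CS. We read their independence condition as applying to whole arrays, as their formula for the feedback bias presupposes, and their summability condition in absolute value. Part iv) is an addition. CS rely on it through their regularity conditions and regard it as implied, but Example \ref{ex:rank} shows that it is not. By Markov's inequality it follows from iii) if $\max_{i} \EX \norm{\mPhi_{i} - \bPhi_{i}}^{4} = o(T^{3})$, for instance if the indicators are independent over time. Part ii) alone gives $\mathcal{O}(T^{3})$.
\item Assumption \ref{ass:deterministic} replaces Assumption 2 of CS, which only counts the observations of each unit and period. Example \ref{ex:det} shows that counting is not enough. Proposition \ref{prop:id} covers networks with a missing diagonal. It also covers designs in which an identifying sub-panel is always observed and the other units have arbitrary spells with $\mPhi_{i} \geq cT$.
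\end{itemize}
\end{remark}

For each regressor $k$, let $\va_{t, k}, \gam_{i, k} \in \mathbb{R}^{R}$ minimize $\sum_{i, t} p_{it} (\EX[x_{it, k}] - \lam_{i}' \va_{t, k} - \vf_{t}' \gam_{i, k})^{2}$, and put
\begin{equation*}
\ddot{x}_{it, k} \coloneqq x_{it, k} - \lam_{i}' \va_{t, k} - \vf_{t}' \gam_{i, k} \, .
\end{equation*}
This is the residual $\ddot{x}_{it, k}^{\lambda f}$ of CS. We also residualize the coefficients, unit by unit and period by period:
\begin{equation*}
\ddot{\va}_{it, k} \coloneqq \va_{t, k} - \Big(\sum_{s} p_{is} \va_{s, k} \vf_{s}'\Big) \bPhi_{i}^{-1} \vf_{t} \, , \qquad
\ddot{\gam}_{it, k} \coloneqq \gam_{i, k} - \Big(\sum_{j} p_{jt} \gam_{j, k} \lam_{j}'\Big) \bPsi_{t}^{-1} \lam_{i} \, .
\end{equation*}
The appendix shows that the inverses exist for large $N$ and that these residuals do not depend on the choice of minimizer. Define
\begin{align*}
\mW &\coloneqq \lim \frac{1}{NT} \sum_{i, t} p_{it} \EX[\ddot{\vx}_{it} \ddot{\vx}_{it}'] \, , \qquad
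\Om \coloneqq \lim \frac{1}{NT} \sum_{i, t} p_{it} \EX[e_{it}^{2} \, \ddot{\vx}_{it} \ddot{\vx}_{it}'] \, , \\
[\mB_{1}]_{k} &\coloneqq \lim \frac{1}{N} \sum_{i} \sum_{t < s} \EX[\delta_{it} \delta_{is}] \, \vf_{t}' \bPhi_{i}^{-1} \vf_{s} \, \EX[e_{it} x_{is, k}] \, , \\
[\mB_{2}]_{k} &\coloneqq \lim \frac{1}{T} \sum_{i, t} p_{it} \sigma_{it}^{2} \, \lam_{i}' \bPsi_{t}^{-1} \ddot{\gam}_{it, k} \, , \qquad
[\mB_{3}]_{k} \coloneqq \lim \frac{1}{N} \sum_{i, t} p_{it} \sigma_{it}^{2} \, \vf_{t}' \bPhi_{i}^{-1} \ddot{\va}_{it, k} \, .
\end{align*}

\begin{theorem}[Asymptotic Distribution]
\label{thm:main}
Let Assumption \ref{ass:panel} and either Assumption \ref{ass:stochastic} or Assumption \ref{ass:deterministic} hold. Suppose the limits above exist and $\mW$ is positive definite. Then $\hat{\bet}$ exists wpa1, and
\begin{equation*}
\sqrt{NT} (\hat{\bet} - \bet) + \mW^{-1} \big(\kappa \mB_{1} + \kappa^{-1} \mB_{2} + \kappa \mB_{3}\big) \overset{d}{\to} \mathcal{N}(\mathbf{0}, \mW^{-1} \Om \mW^{-1}) \, .
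\end{equation*}
\end{theorem}

\begin{remark}[Bias Terms]
\label{rem:bias}
The quantities $\mW$, $\Om$, and $\mB_{1}$ are those of CS. In place of $\mB_{3}$, they have
\begin{equation*}
\mB_{3}^{\mathrm{CS}} = \lim \frac{1}{N} \sum_{t} \Big(\sum_{i} p_{it} \sigma_{it}^{2}\Big) \Big(\sum_{i} p_{it} \EX[\ddot{\vx}_{it}^{f}] \, \lam_{i}' \bPsi_{t}^{-1} \bPhi_{i}^{-1} \vf_{t}\Big) \, ,
\end{equation*}
where $\EX[\ddot{\vx}_{it}^{f}]$ is the residual from the $p_{it}$-weighted regression of $\EX[\vx_{it}]$ on $\vf_{t}$ within unit $i$. Their $\mB_{2}^{\mathrm{CS}}$ is the same expression with the roles of units and periods exchanged.

If $p_{it}$ is constant, then $\ddot{\va}_{it, k} = (\Lam' \Lam)^{-1} \sum_{j} \lam_{j} \EX[\ddot{x}_{jt, k}^{f}]$. Substitution gives $\mB_{3} = \mB_{3}^{\mathrm{CS}}$ and, by symmetry, $\mB_{2} = \mB_{2}^{\mathrm{CS}}$. This includes the balanced case of Moon and Weidner (2017). In general the expressions differ. Since $\sum_{t} p_{it} \ddot{\va}_{it, k} \vf_{t}' = \mathbf{0}$, we have $\mB_{3} = \mathbf{0}$ whenever $\sigma_{it}^{2}$ does not depend on $t$, whatever the observation probabilities. Likewise, $\mB_{2} = \mathbf{0}$ whenever $\sigma_{it}^{2}$ does not depend on $i$.
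\end{remark}

\section{Counterexamples}
\label{sec:examples}

In all three examples, $R = K = 1$, $N = T = 2m$, $\mathbb{B} = \mathbb{R}$, and the $w_{it}$ are independent fair signs. Up to a matrix of rank one, each regressor contains an $m \times m$ block of such signs. This block has Frobenius norm $m$ and, by Lemma \ref{lem:noise}, spectral norm $o_{P}(m)$. Hence Assumption \ref{ass:panel} v) holds. The other parts of Assumption \ref{ass:panel} are immediate.

\begin{example}[The Bias Terms of CS]
\label{ex:bias}
Let $f_{t} = 1$ for all $t$. Let $\lambda_{i} = 1$ for $i \leq m$ and $\lambda_{i} = 2$ for $i > m$. Cells with $i > m$ and $t > m$ are observed independently with probability $1/2$, and all other cells are observed. Let $x_{it} = \mu_{it} + w_{it}$, where $\mu_{it} = \mathbf{1}\{i \leq m\} (\mathbf{1}\{t \leq m\} - \mathbf{1}\{t > m\})$. The errors are iid standard normal, and errors, signs, and indicators are independent of each other.

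Theorem \ref{thm:main} applies with $B_{1} = B_{2} = B_{3} = 0$, so the limiting distribution of $\sqrt{NT}(\hat{\beta} - \beta)$ is centered. For the formulas of CS, $\sum_{t} p_{it} \sigma_{it}^{2} = \overline{\Phi}_{i}$, and the normal equations give $B_{2}^{\mathrm{CS}} = 0$. Moreover, $\EX[\ddot{x}_{it}^{f}] = \mu_{it}$. The ratio $\sum_{i} p_{it} / \overline{\Psi}_{t}$ equals $2/5$ for $t \leq m$ and $1/2$ for $t > m$, while $\sum_{i} p_{it} \mu_{it} \lambda_{i} / \overline{\Phi}_{i}$ equals $1/2$ and $-1/2$, respectively. Therefore
\begin{equation*}
B_{3}^{\mathrm{CS}} = \tfrac{1}{2} \big(\tfrac{1}{5} - \tfrac{1}{4}\big) = - \tfrac{1}{40} \, ,
\end{equation*}
and equation (4) of CS wrongly predicts the mean $1 / (40 W)$.
\end{example}

\begin{example}[The Rank Condition]
\label{ex:rank}
Let $\beta = 0$, $f_{t} = 1$ for $t \leq m$, and $f_{t} = m^{-1/2}$ for $t > m$. Units $i \leq m$ are always observed and have $\lambda_{i} = 1$, $e_{it} = 0$, and $x_{it} = \mathbf{1}\{t > m\} + w_{it}$. Units $i > m$ have $\lambda_{i} = x_{it} = 0$ and $e_{it} = \mathbf{1}\{t > m\} w_{it}$. Each of them loses its first $m$ periods with probability $1/m$, independently of everything else. Assumption \ref{ass:stochastic} i)--iii) holds, and $W = 1/2$. Appendix \ref{app:example} shows that $\lvert \hat{\beta} \rvert > m^{-3/4}$ with probability at least $\exp(-1) - o(1)$. Without part iv), the estimator therefore need not be $\sqrt{NT}$-consistent.
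\end{example}

\begin{example}[Deterministic Attrition]
\label{ex:det}
Delete the cells with $i > m$ and $t > m$, so that every unit and every period retains at least half of its cells. Let $x_{it} = (-1)^{i + t} - 1$ on the observed cells and $x_{it} = w_{it}$ on the others, and take the errors of Example \ref{ex:bias}. Slope $\beta$ with $\lambda_{i} f_{t} = 1$ and slope $\beta - 1$ with $\lambda_{i} f_{t} = (-1)^{i + t}$ generate the same observed data. No estimator is consistent in both cases.
\end{example}

\section{Concluding Remarks}
\label{sec:conclusion}

Once the regressors in the first-order condition are residualized, the bias of the IFE estimator can be read off from unit-by-unit and period-by-period regressions of the errors on the true factors and loadings. Missing cells change only the weights in these regressions. The argument also gives a short proof for balanced panels.

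A bias correction for unbalanced panels should target $\mB_{2}$ and $\mB_{3}$ as defined here. We have not studied their estimation, nor the extension to serially correlated errors that CS mention in a remark.

\section*{References}

\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt \labelwidth 0pt \labelsep 0pt}
\small
\item Bai, J. 2009. ``Panel Data Models with Interactive Fixed Effects.'' \emph{Econometrica} 77: 1229--1279.
\item Barthe, F. 1998. ``On a Reverse Form of the Brascamp--Lieb Inequality.'' \emph{Inventiones Mathematicae} 134: 335--361.
\item Bhojanapalli, S., and P. Jain. 2014. ``Universal Matrix Completion.'' \emph{Proceedings of the 31st International Conference on Machine Learning}.
\item Burkholder, D. L. 1973. ``Distribution Function Inequalities for Martingales.'' \emph{Annals of Probability} 1: 19--42.
\item Chen, M., I. Fern\'andez-Val, and M. Weidner. 2021. ``Nonlinear Factor Models for Network and Panel Data.'' \emph{Journal of Econometrics} 220: 296--324.
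\item Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. 2015. ``Uniform Sampling for Matrix Approximation.'' \emph{Innovations in Theoretical Computer Science}. arXiv:1408.5099.
\item Czarnowske, D., and A. Stammann. 2026a. ``Inference in Unbalanced Panel Data Models with Interactive Fixed Effects.'' arXiv:2004.03414, version of May 2026 (first version April 2020).
\item Czarnowske, D., and A. Stammann. 2026b. ``Inference for Fixed Effects Estimators when Panels are Unbalanced.'' arXiv:2607.10246.
\item Fern\'andez-Val, I., and M. Weidner. 2016. ``Individual and Time Effects in Nonlinear Panel Models with Large $N$, $T$.'' \emph{Journal of Econometrics} 192: 291--312.
\item Moon, H. R., and M. Weidner. 2015. ``Linear Regression for Panel with Unknown Number of Factors as Interactive Fixed Effects.'' \emph{Econometrica} 83: 1543--1579.
\item Moon, H. R., and M. Weidner. 2017. ``Dynamic Linear Panel Regression Models with Interactive Fixed Effects.'' \emph{Econometric Theory} 33: 158--195.
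\item Su, L., F. Wang, and Y. Wang. 2025. ``Estimation and Inference for Unbalanced Panel Data Models with Interactive Fixed Effects.'' SSRN 5177283.
\item van der Vaart, A. W., and J. A. Wellner. 1996. \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}

\appendix

\section{Appendix}

\subsection{Derivation of Asymptotic Distribution}

The derivation has six parts. \textit{Part 1} collects elementary bounds. \textit{Part 2} proves consistency. \textit{Part 3} approximates the estimated factors and loadings. \textit{Part 4} inserts this approximation into an exact equation for $\hat{\bet}$, and \textit{Part 5} evaluates the result. These parts use only Assumption \ref{ass:panel}, Assumption \ref{ass:stochastic} i)--ii), and (I1)--(I2), so they treat both kinds of attrition at once. \textit{Part 6} verifies (I1)--(I2) by proving Proposition \ref{prop:id}.

Besides Lyapunov's central limit theorem, we use two textbook results.
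\begin{itemize}
\item[(B)] Martingale differences $d_{1}, \ldots, d_{n}$ satisfy $\EX \lvert \sum_{j} d_{j} \rvert^{q} \leq C_{q} \EX (\sum_{j} d_{j}^{2})^{q/2}$ for $q > 1$ (Burkholder 1973). In particular, $\EX \lvert \sum_{j} d_{j} \rvert^{4} \leq Cn \sum_{j} \EX \lvert d_{j} \rvert^{4}$ and $\EX \lvert \sum_{j} d_{j} \rvert^{4/3} \leq C \sum_{j} \EX \lvert d_{j} \rvert^{4/3}$.
\item[(V)] Take a subspace of $\mathbb{R}^{T}$ of dimension at most $r$ and clip all coordinates of its vectors to $[-L, L]$. The resulting set is covered by $n(r, L, \varepsilon)$ balls of radius $\varepsilon \sqrt{T}$, where $n(r, L, \varepsilon)$ depends neither on $T$ nor on the subspace (van der Vaart and Wellner 1996, Theorem 2.6.7 with Lemmas 2.6.15 and 2.6.18).
\end{itemize}

\Part{Part 1 (Elementary bounds).} Call a random $N \times T$ matrix $\mZ$ a \emph{noise matrix} if its rows are independent and centered, $\EX[z_{it}^{4}] \leq C$, and $\sum_{i, t, s} \lvert \EX[z_{it} z_{is}] \rvert \leq CN^{2}$. By Assumptions \ref{ass:panel} iii)--iv) and \ref{ass:stochastic} i)--ii),
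\begin{equation*}
\Del \odot \mE \, , \quad \Del - \mP \, , \quad \Del \odot (\mX_{k} - \EX[\mX_{k}]) \, , \quad (\Del - \mP) \odot \mX_{k}
\end{equation*}
are noise matrices. So are their entrywise products with nonrandom matrices that have bounded entries.

\begin{lemma}
\label{lem:noise}
A noise matrix satisfies $\norm{\mZ}_{2} = \OP(N^{3/4})$ and $\sum_{i} \EX (\sum_{t} z_{it})^{2} + \sum_{t} \EX (\sum_{i} z_{it})^{2} \leq CN^{2}$.
\end{lemma}

\begin{proof}
The second claim follows by expanding the squares. The first follows from
\begin{equation*}
\EX \norm{\mZ}_{2}^{4} \leq \EX \norm{\mZ' \mZ}^{2} = \sum_{t, s} \Big\{ \Big(\sum_{i} \EX[z_{it} z_{is}]\Big)^{2} + \sum_{i} \Var(z_{it} z_{is}) \Big\} \leq CN^{3} \, . \qedhere
\end{equation*}
\end{proof}

We combine spectral norm bounds with the inequality
\begin{equation}
\label{eq:dual}
\lvert \ip{\mG}{\mH} \rvert \leq \norm{\mG}_{2} \sqrt{\rank(\mH)} \, \norm{\mH} \, .
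\end{equation}
Also, if an array $(\zeta_{it})$ has independent rows and bounded variances, Chebyshev's inequality gives
\begin{equation}
\label{eq:lln}
\sum_{i, t} (\zeta_{it} - \EX[\zeta_{it}]) = \OP(N^{3/2}) \, .
\end{equation}

Condition (I2) implies $\norm{\mM - \The} \leq C \normD{\mM - \The}$ for $\mM$ of rank at most $R$ near $\The$. Take $\mM = (\Lam + s \mU)(\mF + s \mV)'$ and let $s \to 0$. Wpa1, for all $\mU$ and $\mV$,
\begin{equation}
\label{eq:tangent}
C \normD{\mU \mF' + \Lam \mV'} \geq \norm{\mU \mF' + \Lam \mV'} \geq c \sqrt{N} (\norm{\mU} + \norm{\mV}) \, ,
\end{equation}
where the second inequality requires $\mF' \mV = \mathbf{0}$, which makes the two summands orthogonal. For nonrandom $\mU$ and $\mV$, squaring and taking expectations shows that \eqref{eq:tangent} also holds, for large $N$, with weights $p_{it}$ in place of $\delta_{it}$. If $(\mU, \mV)$ has a single nonzero row, the first inequality then gives $\bPhi_{i} \geq cT$ and $\bPsi_{t} \geq cN$.

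Fix a regressor $k$ and drop this index from $\va_{t}$, $\gam_{i}$, and the residuals. Let $\mA$ and $\Gam$ have rows $\va_{t}'$ and $\gam_{i}'$, so that $\ddot{\mX} = \mX_{k} - \Lam \mA' - \Gam \mF'$. By the weighted form of \eqref{eq:tangent}, $\Lam \mA' + \Gam \mF'$ is unique. Hence $(\mA, \Gam)$ is unique up to the change to $(\mA + \mF \mH, \Gam - \Lam \mH')$, which leaves $\ddot{\va}_{it}$ and $\ddot{\gam}_{it}$ unaffected. Choose $\mF' \mA = \mathbf{0}$. A projection does not increase the weighted norm, so \eqref{eq:tangent} gives $\norm{\mA} + \norm{\Gam} \leq C \sqrt{N}$. The normal equations are
\begin{equation}
\label{eq:normal}
\sum_{t} p_{it} \EX[\ddot{x}_{it}] \vf_{t} = \mathbf{0} \, , \qquad \sum_{i} p_{it} \EX[\ddot{x}_{it}] \lam_{i} = \mathbf{0} \, .
\end{equation}
The second reads $\va_{t} = \bPsi_{t}^{-1} \sum_{i} p_{it} \lam_{i} (\EX[x_{it, k}] - \vf_{t}' \gam_{i})$, so $\norm{\va_{t}} \leq C$. In the same way, $\norm{\gam_{i}} \leq C$. Thus $\ddot{\va}_{it}$, $\ddot{\gam}_{it}$, and $\EX[\ddot{x}_{it}]$ are bounded, and $\Del \odot \ddot{\mX}$ equals $\mP \odot \EX[\ddot{\mX}]$ plus two noise matrices.

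\Part{Part 2 (Consistency).} We first show that, uniformly over matrices $\mG$ of rank at most $2R$,
\begin{equation}
\label{eq:overfit}
\lvert \ipD{\mE}{\mG} \rvert \leq o_{P}(N) \normD{\mG} \, .
\end{equation}
Scale $\mG$ so that $\normD{\mG} = N$, and let $\mG^{L}$ be $\mG$ clipped to $[-L, L]$. At most $N^{2} / L^{2}$ observed entries change, so H\"older's inequality gives
\begin{equation*}
\lvert \ipD{\mE}{\mG - \mG^{L}} \rvert \leq N (N^{2} / L^{2})^{1/4} \Big(\sum_{i, t} e_{it}^{4}\Big)^{1/4} = L^{-1/2} \OP(N^{2}) \, .
\end{equation*}
By (V), $\mG^{L}$ is within $\varepsilon \sqrt{NT}$ of a matrix with at most $n = n(2R, L, \varepsilon)$ distinct rows. By \eqref{eq:dual} and Lemma \ref{lem:noise},
\begin{equation*}
\lvert \ipD{\mE}{\mG^{L}} \rvert \leq \sqrt{NT} \big(\varepsilon \norm{\mE} + \sqrt{n} (L + \varepsilon) \norm{\Del \odot \mE}_{2}\big) = \varepsilon \, \OP(N^{2}) + o_{P}(N^{2}) \, .
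\end{equation*}
Taking $L$ large and $\varepsilon$ small proves \eqref{eq:overfit}.

Now consider the admissible pairs $(\vb, \mM)$ whose sum of squared residuals is at most $\normD{\mE}^{2} + 1$. Put $\eta = \normD{\vb \cdot \mX + \mM - \The}$. The summands of $\ipD{\mE}{\mX_{k}}$ are centered and uncorrelated, so this term is $\OP(N)$. By \eqref{eq:overfit} and (I1),
\begin{equation*}
\eta^{2} \leq 1 + 2 \ipD{\mE}{\vb \cdot \mX + \mM - \The} \leq 1 + o_{P}(N) (\eta + N \norm{\vb}) \leq o_{P}(N) (\eta + N) \, .
\end{equation*}
Uniformly over these pairs, $\eta = o_{P}(N)$, then $\vb = o_{P}(1)$ by (I1), and then $\normD{\mM - \The} = o_{P}(N)$. By (I2), the set of these pairs is bounded wpa1. It is closed and contains $(\mathbf{0}, \The)$. Hence $Q$ has a minimizer, and at every minimizer the infimum over $\mM$ is attained. Writing the fitted matrix as $(\Lam + \widehat{\mU})(\mF + \widehat{\mV})'$ according to (I2), we have
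\begin{equation*}
\hat{\vb} \coloneqq \hat{\bet} - \bet = o_{P}(1) \, , \qquad \norm{\widehat{\mU}} + \norm{\widehat{\mV}} = o_{P}(\sqrt{N}) \, .
\end{equation*}

\Part{Part 3 (Factors and loadings).} Let $\mU_{\ast}$ and $\mV_{\ast}$ have rows $\vu_{i}'$ and $\vv_{t}'$, where
\begin{equation*}
\vu_{i} \coloneqq \bPhi_{i}^{-1} \sum_{t} \delta_{it} e_{it} \vf_{t} \, , \qquad \vv_{t} \coloneqq \bPsi_{t}^{-1} \sum_{i} \delta_{it} e_{it} \lam_{i} \, .
\end{equation*}
Given $\Del$, the $\vu_{i}$ are centered and independent, the $\vv_{t}$ are centered and uncorrelated, and by (B) their fourth moments are at most $C / N^{2}$. In particular, $\norm{\mU_{\ast}} + \norm{\mV_{\ast}} = \OP(1)$.

Multiply $\mF + \widehat{\mV}$ on the right by $\mH = (\mF' (\mF + \widehat{\mV}))^{-1} \mF' (\mF + \mV_{\ast}) = \mathbb{I}_{R} + o_{P}(1)$, and $\Lam + \widehat{\mU}$ by $(\mH')^{-1}$. This preserves the fit and the conclusions of Part 2. We may therefore assume that $\dot{\mU} \coloneqq \widehat{\mU} - \mU_{\ast}$ and $\dot{\mV} \coloneqq \widehat{\mV} - \mV_{\ast}$ satisfy $\mF' \dot{\mV} = \mathbf{0}$. We know that $\rho \coloneqq \norm{\dot{\mU}} + \norm{\dot{\mV}} = o_{P}(\sqrt{N})$, and we claim that
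\begin{equation}
\label{eq:rho}
\rho = o_{P}(1) + \OP(\sqrt{N} \norm{\hat{\vb}}) \, .
\end{equation}

Compare the estimator with the trial point $(\hat{\bet}, \Lam + \mU_{\ast}, \mF + \mV_{\ast})$, whose observed residuals are
\begin{equation*}
\mE_{\ast} \coloneqq \Del \odot \big(\mE - \hat{\vb} \cdot \mX - \mU_{\ast} \mF' - \Lam \mV_{\ast}' - \mU_{\ast} \mV_{\ast}'\big) \, .
\end{equation*}
Lemma \ref{lem:noise} and $\hat{\vb} = o_{P}(1)$ give $\norm{\mE_{\ast}}_{2} = o_{P}(N)$. The two fits differ by
\begin{equation*}
\mG = \dot{\mU} \mF' + \Lam \dot{\mV}' + \big(\dot{\mU} \mV_{\ast}' + \mU_{\ast} \dot{\mV}' + \dot{\mU} \dot{\mV}'\big) \, ,
\end{equation*}
where the bracket has bounded rank and norm at most $\OP(\rho) + \rho^{2} = o_{P}(\sqrt{N}) \rho$. Using \eqref{eq:tangent}, the optimality of the estimator, and \eqref{eq:dual} in turn,
\begin{equation}
\label{eq:compare}
cN \rho^{2} \leq \normD{\mG}^{2} \leq 2 \ip{\mE_{\ast}}{\mG} \leq 2 \rho \big(\norm{\mE_{\ast} \mF} + \norm{\mE_{\ast}' \Lam}\big) + o_{P}(N) (\rho + \rho^{2}) \, .
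\end{equation}
Row $i$ of $\mE_{\ast} \mF$ is the transpose of
\begin{equation*}
(\bPhi_{i} - \mPhi_{i}) \vu_{i} - \sum_{t} \delta_{it} \vf_{t} \lam_{i}' \vv_{t} - \sum_{t} \delta_{it} \vf_{t} (\vx_{it}' \hat{\vb} + \vu_{i}' \vv_{t}) \, .
\end{equation*}
Conditioning on $\Del$ and using $\EX \norm{\mPhi_{i} - \bPhi_{i}}^{2} \leq CT$ shows that the first two terms have bounded second moments. The third terms, stacked over $i$, have norm at most $\norm{\mF} (\norm{\hat{\vb} \cdot \mX} + \norm{\mU_{\ast} \mV_{\ast}'})$. Thus $\norm{\mE_{\ast} \mF} = \OP(\sqrt{N} + N^{3/2} \norm{\hat{\vb}})$. Exchanging units and periods gives the same bound for $\norm{\mE_{\ast}' \Lam}$. Inserting both into \eqref{eq:compare} proves \eqref{eq:rho}.

\Part{Part 4 (An exact equation).} Wpa1, $\hat{\bet}$ is interior to $\mathbb{B}$. The first-order conditions then make the least squares residuals orthogonal, on the observed cells, to $\mX_{k}$, to $(\Lam + \widehat{\mU}) \mA'$, and to $\Gam (\mF + \widehat{\mV})'$. They are therefore orthogonal to $\ddot{\mX} - \widehat{\mU} \mA' - \Gam \widehat{\mV}'$. This is the identity
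\begin{equation}
\label{eq:exact}
\ipD{\hat{\vb} \cdot \mX}{\ddot{\mX} - \widehat{\mU} \mA' - \Gam \widehat{\mV}'} = S(\widehat{\mU}, \widehat{\mV}) \, ,
\end{equation}
where
\begin{equation*}
S(\mU, \mV) \coloneqq \ipD{\mE - \mU \mF' - \Lam \mV' - \mU \mV'}{\ddot{\mX} - \mU \mA' - \Gam \mV'} \, .
\end{equation*}
By \eqref{eq:lln}, \eqref{eq:normal}, and $\norm{\widehat{\mU} \mA' + \Gam \widehat{\mV}'} = o_{P}(N)$, the left side of \eqref{eq:exact} equals $NT [\mW \hat{\vb}]_{k} + o_{P}(N^{2} \norm{\hat{\vb}})$.

The function $S$ is a cubic polynomial. Up to sign, its linear part has the coefficients
\begin{equation*}
(\Del \odot \ddot{\mX}) \mF + (\Del \odot \mE) \mA \qquad \text{and} \qquad (\Del \odot \ddot{\mX})' \Lam + (\Del \odot \mE)' \Gam \, .
\end{equation*}
They are centered by \eqref{eq:normal}, so their norms are $\OP(N)$ by Lemma \ref{lem:noise}. By the Cauchy--Schwarz inequality, the quadratic and cubic parts come from multilinear forms with norms $\OP(N)$ and $\mathcal{O}(\sqrt{N})$. Since $\norm{\mU_{\ast}} + \norm{\mV_{\ast}} = \OP(1)$, \eqref{eq:rho} and $\hat{\vb} = o_{P}(1)$ yield
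\begin{equation*}
\lvert S(\widehat{\mU}, \widehat{\mV}) - S(\mU_{\ast}, \mV_{\ast}) \rvert \leq \OP(N \rho + N \rho^{2} + \sqrt{N} \rho^{3}) = o_{P}(N + N^{2} \norm{\hat{\vb}}) \, .
\end{equation*}
Consequently,
\begin{equation}
\label{eq:reduced}
NT [\mW \hat{\vb}]_{k} = S(\mU_{\ast}, \mV_{\ast}) + o_{P}(N + N^{2} \norm{\hat{\vb}}) \, .
\end{equation}

\Part{Part 5 (Bias and normal limit).} Multiply out $S(\mU_{\ast}, \mV_{\ast})$. The cubic part is $\OP(\sqrt{N})$. In the term $\sum_{i} \vu_{i}' (\sum_{t} \delta_{it} \va_{t} \vf_{t}') \vu_{i}$, replace the displayed $\delta_{it}$ by $p_{it}$. By the Cauchy--Schwarz inequality, the expected absolute error is at most $\sum_{i} (\EX \norm{\vu_{i}}^{4})^{1/2} (CT)^{1/2} \leq C \sqrt{N}$. Do the same in $\sum_{t} \vv_{t}' (\sum_{i} \delta_{it} \gam_{i} \lam_{i}') \vv_{t}$. The definitions of $\ddot{\va}_{it}$ and $\ddot{\gam}_{it}$ then give
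\begin{equation*}
S(\mU_{\ast}, \mV_{\ast}) = \ipD{\mE}{\ddot{\mX}} - \sum_{i} \vu_{i}' \vg_{i} - \sum_{t} \vv_{t}' \vh_{t} + \sum_{i, t} \vu_{i}' \mZ_{it} \vv_{t} + \OP(\sqrt{N}) \, ,
\end{equation*}
where $\mZ_{it} \coloneqq \delta_{it} (\vf_{t} \gam_{i}' + \va_{t} \lam_{i}' - \ddot{x}_{it} \mathbb{I}_{R})$ and
\begin{equation*}
\vg_{i} \coloneqq \sum_{t} \delta_{it} (\ddot{x}_{it} \vf_{t} + e_{it} \ddot{\va}_{it}) \, , \qquad \vh_{t} \coloneqq \sum_{i} \delta_{it} (\ddot{x}_{it} \lam_{i} + e_{it} \ddot{\gam}_{it}) \, .
\end{equation*}
By \eqref{eq:normal} and Lemma \ref{lem:noise}, $\sum_{i} \EX \norm{\vg_{i}}^{2} + \sum_{t} \EX \norm{\vh_{t}}^{2} \leq CN^{2}$. H\"older's inequality gives
\begin{equation}
\label{eq:holder}
\sum_{i} \EX \lvert \vu_{i}' \vg_{i} \rvert^{4/3} \leq \Big(\sum_{i} \EX \norm{\vu_{i}}^{4}\Big)^{1/3} \Big(\sum_{i} \EX \norm{\vg_{i}}^{2}\Big)^{2/3} \leq CN \, ,
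\end{equation}
and likewise $\sum_{t} \EX \lvert \vv_{t}' \vh_{t} \rvert^{4/3} \leq CN$. We take the three sums in turn.

\emph{Units.} The $\vu_{i}' \vg_{i}$ are independent. By (B) and \eqref{eq:holder}, their sum is within $\OP(N^{3/4})$ of its mean. The errors are uncorrelated, and $\EX[e_{it} \ddot{x}_{is}] = \EX[e_{it} x_{is, k}]$ vanishes for $s \leq t$. The mean is therefore $N [\mB_{1} + \mB_{3}]_{k} + o(N)$.

\emph{Periods.} Let $d_{t} \coloneqq \sum_{i} \delta_{it} e_{it}^{2} \lam_{i}' \bPsi_{t}^{-1} \ddot{\gam}_{it}$, so that $\EX[d_{t}^{2}] \leq C$. Given $\Del$, the difference $\vv_{t}' \vh_{t} - d_{t}$ is a linear combination of the products $e_{it} \ddot{x}_{jt}$ and of the products $e_{it} e_{jt}$ with $i \neq j$. Given $\Del$, all regressors up to $t$, and all errors before $t$, the errors $e_{1t}, \ldots, e_{Nt}$ are independent and centered. Hence the $\vv_{t}' \vh_{t} - d_{t}$ are martingale differences, and their sum is $\OP(N^{3/4})$ by (B). Applying \eqref{eq:lln} to $N \sum_{t} d_{t}$ gives $\sum_{t} d_{t} = T [\mB_{2}]_{k} + o_{P}(N)$.

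\emph{Mixed terms.} The last sum consists of $R^{2}$ terms $\vu' \mZ \vv$. Here $\vu$ and $\vv$ are columns of $\mU_{\ast}$ and $\mV_{\ast}$, and the $N \times T$ matrix $\mZ$ collects one entry of the $\mZ_{it}$. Its mean $\overline{\mZ}$ has bounded entries, and $\mZ - \overline{\mZ}$ is a sum of two noise matrices. The coordinates of $\vu$ are independent and centered with variances at most $C / N$, so $\EX \norm{\overline{\mZ}' \vu}^{2} \leq CN$. Thus
\begin{equation*}
\lvert \vu' \mZ \vv \rvert \leq \big(\norm{\overline{\mZ}' \vu} + \norm{\mZ - \overline{\mZ}}_{2} \norm{\vu}\big) \norm{\vv} = \OP(N^{3/4}) \, .
\end{equation*}

Insert these results into \eqref{eq:reduced}, stack over $k$, and divide by $\sqrt{NT}$. With $\boldsymbol{\xi}_{i} \coloneqq T^{-1/2} \sum_{t} \delta_{it} e_{it} \ddot{\vx}_{it}$,
\begin{equation*}
\sqrt{NT} \, \mW \hat{\vb} = \frac{1}{\sqrt{N}} \sum_{i} \boldsymbol{\xi}_{i} - \kappa \mB_{1} - \kappa^{-1} \mB_{2} - \kappa \mB_{3} + o_{P}(1 + N \norm{\hat{\vb}}) \, .
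\end{equation*}
The $\boldsymbol{\xi}_{i}$ are independent and centered. Each is a normalized sum of martingale differences, so their average covariance matrix tends to $\Om$ and their fourth moments are bounded by (B). By Lyapunov's theorem, $N^{-1/2} \sum_{i} \boldsymbol{\xi}_{i} \overset{d}{\to} \mathcal{N}(\mathbf{0}, \Om)$. As $\mW$ is invertible, $N \hat{\vb} = \OP(1)$ and the remainder is $o_{P}(1)$. Given Proposition \ref{prop:id}, this proves Theorem \ref{thm:main}. \qed

\Part{Part 6 (Identification).} A low-rank matrix can concentrate its mass on a few unobserved cells. Shrinking a small share of its rows and columns removes this possibility. The tool is Lemma 1 of Cohen et al.\ (2015). We include a short proof by a log-determinant argument of the kind used by Barthe (1998).

\begin{lemma}
\label{lem:flat}
Let $\mathcal{S} \subseteq \mathbb{R}^{n}$ be a subspace of dimension at most $r$, and let $\alpha > 0$. There is a diagonal matrix $\mD$ with diagonal entries in $[0, 1]$, at most $r / \alpha$ of them different from one, such that $\max_{j} z_{j}^{2} \leq \alpha \norm{\mathbf{z}}^{2}$ for all $\mathbf{z} \in \mD \mathcal{S}$.
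\end{lemma}

\begin{proof}
Write $\mathcal{S} = \{(\vg_{j}' \vh)_{j \leq n} \colon \vh \in \mathbb{R}^{r}\}$. For $\varepsilon > 0$, put $\mG(\mathbf{w}) = \varepsilon \mathbb{I}_{r} + \sum_{j} w_{j} \vg_{j} \vg_{j}'$. The function $\log \det \mG(\mathbf{w}) - \alpha \sum_{j} \log w_{j}$ diverges as any $w_{j} \to 0$, so it attains its minimum on $(0, 1]^{n}$. At a minimizer, $\ell_{j} \coloneqq w_{j} \vg_{j}' \mG^{-1} \vg_{j} \leq \alpha$, with equality if $w_{j} < 1$. Since $\sum_{j} \ell_{j} \leq r$, at most $r / \alpha$ weights are below one. The Cauchy--Schwarz inequality gives
\begin{equation*}
w_{j} (\vg_{j}' \vh)^{2} \leq \ell_{j} \, \vh' \mG \vh \leq \alpha \Big(\varepsilon \norm{\vh}^{2} + \sum_{l} w_{l} (\vg_{l}' \vh)^{2}\Big) \, .
\end{equation*}
Let $\varepsilon \to 0$ along a sequence on which $\mathbf{w}$ converges, and give $\mD$ the diagonal entries $\sqrt{w_{j}}$.
\end{proof}

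\begin{proof}[Proof of Proposition \ref{prop:id}]
We first work on the sub-panel. Let $\mPi$ have entries $\max\{p_{it}, c\}$. It differs from $\mP$ in $o(N^{2})$ cells. By Lemma \ref{lem:noise} and \eqref{eq:lln},
\begin{equation*}
\norm{\mPi - \Del}_{2} + \norm{(\mPi - \Del) \odot \mX_{k}}_{2} = o_{P}(N) \, , \qquad \ip{\mPi - \Del}{\mX_{k} \odot \mX_{l}} = o_{P}(N^{2}) \, .
\end{equation*}
Choose a nonrandom $\alpha = \alpha_{N}$ with $N \alpha \to \infty$ and $\alpha \norm{\mPi - \Del}_{2} = o_{P}(1)$. All bounds below are uniform over admissible $(\vb, \mM)$.

Put $\mG = \mM - \The$. Apply Lemma \ref{lem:flat} to its column space and its row space to obtain $\mD_{1}$ and $\mD_{2}$, each with $o(N)$ diagonal entries different from one. The matrix $\mZ \coloneqq \mD_{1} \mG \mD_{2}$ satisfies $z_{it}^{2} \leq \alpha \sum_{j} z_{jt}^{2} \leq \alpha^{2} \norm{\mZ}^{2}$. Hence $\mZ \odot \mZ$ has norm at most $\alpha \norm{\mZ}^{2}$, and its rank is at most $4R^{2}$. For $\mH \coloneqq \vb \cdot \mX + \mZ$, expanding the square and using \eqref{eq:dual} gives
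\begin{equation*}
c \norm{\mH}^{2} - \normD{\mH}^{2} \leq \ip{\mPi - \Del}{\mH \odot \mH} \leq o_{P}(1) (N \norm{\vb} + \norm{\mZ})^{2} \leq o_{P}(1) (N \norm{\vb} + \norm{\mH})^{2} \, .
\end{equation*}
The matrix $\mH - \mD_{1} (\vb \cdot \mX + \mG) \mD_{2}$ has $o(N^{2})$ nonzero entries, each bounded by $\lvert \vx_{it}' \vb \rvert$. Since $\sum_{i, t} \norm{\vx_{it}}^{4} = \OP(N^{2})$, its norm is $o_{P}(N) \norm{\vb}$. Shrinking rows and columns does not increase $\normD{\cdot}$. Therefore, wpa1,
\begin{equation}
\label{eq:transfer}
\norm{\vb \cdot \mX + \mD_{1} \mG \mD_{2}} \leq C \normD{\vb \cdot \mX + \mG} + o_{P}(N) \norm{\vb} \, .
\end{equation}
The right side only grows if it is computed on the full panel. We have $\norm{\mD_{1} \The \mD_{2} - \The} = o(N)$ and $\rank(\mD_{1} \mM \mD_{2}) \leq R$. By Assumption \ref{ass:panel} v), the left side is at least $cN \norm{\vb} - o(N)$. This proves (I1).

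For (I2), return to the full panel and put $\eta = \normD{\mG}$. Let $I$ be the set of units of the sub-panel, and $J$ the set of periods, that received weight one. A subscript $I$ or $J$ selects rows. With $\vb = \mathbf{0}$, \eqref{eq:transfer} shows that the $I \times J$ block of $\mG$ has norm at most $C \eta$. Only $o(N)$ bounded vectors were removed, so $\Lam_{I}' \Lam_{I} \geq cN$ and $\sum_{t \in J} \delta_{it} \vf_{t} \vf_{t}' \geq cT$ for all $i$. Define $\mV$ by
\begin{equation*}
\mV' = (\Lam_{I}' \Lam_{I})^{-1} \Lam_{I}' \mG_{I} \, , \qquad \text{so that} \qquad (\mF + \mV)' = (\Lam_{I}' \Lam_{I})^{-1} \Lam_{I}' \mM_{I} \, .
\end{equation*}
Then $\norm{\mV_{J}} \leq C \eta / \sqrt{N}$. If $\eta / N$ is below a small constant, the lower bounds on the sums over $J$ persist with $\mF + \mV$ in place of $\mF$. In particular, $\mF + \mV$ has rank $R$. Its columns lie in the row space of $\mM$ and therefore span it. Hence $\mM = (\Lam + \mU)(\mF + \mV)'$ for some $\mU$.

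Restrict the identity $\mU (\mF + \mV)' = \mG - \Lam \mV'$ to the observed cells with $t \in J$. This gives $c \sqrt{N} \norm{\mU} \leq \eta + C \sqrt{N} \norm{\mV_{J}} \leq C \eta$. For small $\eta / N$, the bounds $\mPsi_{t} \geq cN$ thus persist with $\Lam + \mU$ in place of $\Lam$. Restricting $(\Lam + \mU) \mV' = \mG - \mU \mF'$ to the observed cells gives $c \sqrt{N} \norm{\mV} \leq \eta + C \sqrt{N} \norm{\mU} \leq C \eta$. This proves (I2).

Finally, under Assumption \ref{ass:stochastic}, take the whole panel as the sub-panel. We have $\bPsi_{t} \geq cN$, and $\EX \norm{\mPsi_{t} - \bPsi_{t}}^{4} \leq CN^{2}$ by (B). Markov's inequality and a union bound give $\mPsi_{t} \geq cN$ for all $t$ wpa1.
\end{proof}

\subsection{Details for Example \ref{ex:rank}}
\label{app:example}

With probability tending to $\exp(-1)$, exactly one unit $j$ loses its first $m$ periods. We condition on this event and on $j$, which leaves the law of the signs unchanged.

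For an upper bound, take the slope $b = m^{-1/2} / 3$. Use the factor with entries $1$ for $t \leq m$ and $\varepsilon e_{jt}$ for $t > m$, the loading $1 / \varepsilon$ for unit $j$, and the true loadings otherwise. Unit $j$ is then fitted exactly. Letting $\varepsilon \to 0$,
\begin{equation*}
NT \, Q(b) \leq (m^{2} - m) + m^{2} (m^{-1/2} - b)^{2} + 2 m^{2} b^{2} + \OP(1) = m^{2} - m/3 + \OP(1) \, .
\end{equation*}

For a lower bound, let $\lvert b \rvert \leq m^{-3/4}$, take any unit vector $\vg \in \mathbb{R}^{T}$ as the factor, and choose the loadings optimally. Let $d$ be the distance from $\mF$ to the line through $\vg$. A tilde selects the last $m$ coordinates, so $\norm{\tilde{\mF}} = 1$. The distance from $\vg$ to the line through $\mF$ is $d / \norm{\mF}$, and hence $\norm{\tilde{\vg}} \leq (1 + d) / \sqrt{m}$.

The units $i \leq m$ contribute at least $(\sqrt{m} \, d - \norm{b \mX})_{+}^{2} \geq m d^{2} - C m^{3/4} d$ to the sum of squares. The units $i > m$ contribute $m^{2}$ minus their explained sum of squares. For the units other than $j$, the explained part is at most $\norm{\mE}_{2}^{2} \norm{\tilde{\vg}}^{2} = \OP(\sqrt{m}) (1 + d)^{2}$ by Lemma \ref{lem:noise}. For unit $j$, it is zero if $\tilde{\vg} = \mathbf{0}$. Otherwise, the sine of the angle between $\tilde{\vg}$ and $\tilde{\mF}$ is at most $\min\{1, d\}$, so it is at most
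\begin{equation*}
\big(\lvert \tilde{\mathbf{e}}_{j}' \tilde{\mF} \rvert + \sqrt{m} \min\{1, d\}\big)^{2} = m \min\{1, d^{2}\} + \OP(\sqrt{m}) \, .
\end{equation*}
Uniformly in $\vg$ and $\lvert b \rvert \leq m^{-3/4}$, the sum of squares is therefore at least
\begin{equation*}
m^{2} + m (d^{2} - 1)_{+} - \OP(m^{3/4}) (1 + d^{2}) \geq m^{2} - \OP(m^{3/4}) \quad \text{wpa1} \, .
\end{equation*}
This exceeds the upper bound wpa1, so no minimizer of $Q$ lies in $[-m^{-3/4}, m^{-3/4}]$. \qed

\end{document}
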